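\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\Large A tight Sum-of-Squares gap for Euclidean $k$-Supplier\\ and tight hardness for Robust Matroid Center on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angelidakis, Sergeev and Westermark (2021) used Euclidean geometry to beat the factor $3$ for two clustering problems. They obtained $1+\sqrt3$ for Robust Euclidean $k$-Supplier and $2.5$ for Matroid Center on the real line. We prove a limit on how far each result can be taken.

Our main result concerns Euclidean $k$-Supplier, whose hardness factor has been $\sqrt7$ since 1988. The known $(1+\sqrt3)$-approximations reject a radius $r$ by means of edge-cover constraints on clients at pairwise distance more than $\sqrt3\,r$. We show that the relaxation containing all such constraints has integrality gap exactly $1+\sqrt3$, and keeps this gap after $\Omega(\sqrt n)$ rounds of the Sum-of-Squares hierarchy. This holds for $n$ points in the plane and without outliers. The number of rounds is $\Omega(n^{1-1/d})$ in any fixed dimension $d\ge2$, and $\Omega(n/\log^3 n)$ in dimension $O(\log n)$. The bound is unconditional, but it concerns these relaxations and is not an $\mathtt{NP}$-hardness result.

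For Matroid Center on the real line, we show that the whole improvement over general metrics is lost once outliers are allowed. The robust problem is $\mathtt{NP}$-hard to approximate within any factor below $3$, even for partition matroids.
\end{abstract}

\section{Introduction}

Many variants of $k$-Center have approximation threshold $3$ on general metrics, and it is natural to ask how much better one can do for points in $\R^d$. We study this question from the side of lower bounds. For a finite set $X\subset\R^d$, we write $B_X(u,r)$ for the points of $X$ within Euclidean distance $r$ of $u$, and we let $B_X(S,r)\coloneqq\bigcup_{u\in S}B_X(u,r)$. We say that $S$ \emph{covers} these points with radius $r$.

\begin{definition}[Robust Euclidean $k$-Supplier]
The input consists of finite sets $X,F\subset\R^d$ of clients and facilities, and integers $k$ and $p$. The task is to find the smallest $r$ for which some $S\subseteq F$ satisfies $|S|\le k$ and $|B_X(S,r)|\ge p$. The case $p=|X|$, which has no outliers, is Euclidean $k$-Supplier.
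\end{definition}

On general metrics the best possible factor is $3$, with or without outliers, unless $\mathtt P=\mathtt{NP}$~\cite{HS,CKMN}. In the Euclidean case, Feder and Greene~\cite{FG} proved hardness below $\sqrt7\approx2.646$. Nagarajan, Schieber and Shachnai~\cite{NSS} achieved $1+\sqrt3\approx2.732$ without outliers. Angelidakis, Sergeev and Westermark~\cite{ASW} and, independently, Lee, Nagarajan and Wang~\cite{LNW} extended this factor to the robust problem.

All three algorithms rest on the same fact. Call a set of clients \emph{$r$-separated} if its pairwise distances exceed $\sqrt3\,r$. A ball of radius $r$ contains at most two clients of such a set, so covering the set is an Edge Cover problem. The robust algorithms turn this into cutting planes for the natural linear program. We denote by $\mathcal E(r)$ the relaxation that contains every linear inequality obtainable from an $r$-separated set, and we call it the \emph{edge-cover relaxation}. An obvious way to try to improve the factor is to round $\mathcal E(r)$ more carefully, or to strengthen it first with the Sum-of-Squares (SoS) hierarchy~\cite{Las,Par}.

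The second problem we study combines the two themes of~\cite{ASW}, matroids and outliers. As in that paper, distinct input points may share a location.

\begin{definition}[Robust Matroid Center on the real line]
The input consists of a finite multiset $X\subset\R$, a matroid on $X$, and an integer $p$. The task is to find the smallest $r$ for which some independent set $S$ satisfies $|B_X(S,r)|\ge p$.
\end{definition}

For $p=|X|$, Chen, Li, Liang and Wang~\cite{CLLW} proved hardness below $2$, and~\cite{ASW} gave a $2.5$-approximation. For arbitrary $p$, the $3$-approximation of Harris, Pensyl, Srinivasan and Trinh~\cite{HPST} for general metrics applies.

\paragraph{Our results.} Our main theorem shows that neither a better rounding of $\mathcal E(r)$ nor many rounds of SoS can certify a factor below $1+\sqrt3$. Formal definitions are in Section~\ref{sec:framework}.

\begin{theorem}\label{thm:supplier}
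For every $d\ge2$ and every odd $m\ge3$, there is an instance of Euclidean $k$-Supplier in $\R^d$, with $n=O(d^2m^d)$ points and no outliers, such that:
\begin{enumerate}
\item every solution has radius at least $1+\sqrt3$, and
\item $\mathcal E(1)$ survives $t$ rounds of SoS for every integer $t$ with $0\le t\le \frac{m^{d-1}}{8d}-1$.
\end{enumerate}
\end{theorem}

The analysis of~\cite{ASW} bounds the integrality gap by $1+\sqrt3$, so the theorem is tight. The gap is exactly $1+\sqrt3$ after $\Omega(\sqrt n)$ rounds in the plane, and after $\Omega(n^{1-1/d})$ rounds for fixed $d$. Taking $m=3$ gives $\Omega(n/\log^3n)$ rounds in dimension $O(\log n)$. We are not aware of an earlier lower bound above $\sqrt7$ for $\mathcal E(r)$, or for a growing number of SoS rounds applied to the natural linear program.

\begin{theorem}\label{thm:line}
Robust Matroid Center on the real line is $\mathtt{NP}$-hard to approximate within any factor below $3$, even for partition matroids. For every fixed $\varepsilon>0$, this remains true if the algorithm may leave $|X|^{1-\varepsilon}(|X|-p)$ points uncovered.
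\end{theorem}

This matches~\cite{HPST}. Thus, unlike the factor $1+\sqrt3$, the factor $2.5$ does not extend to outliers unless $\mathtt P=\mathtt{NP}$. The closest earlier result is the hardness below $3$ of Matroid Supplier in the plane~\cite{LNW}.

\paragraph{Note.} Theorem~\ref{thm:supplier} does not rule out all efficient algorithms. Our instances are refuted by a global parity argument on a set of clients that is not separated, and the theorem shows that low-degree SoS cannot replace such an argument. The threshold for arbitrary polynomial-time algorithms remains between $\sqrt7$ and $1+\sqrt3$. Likewise, Theorem~\ref{thm:line} does not narrow the interval $[2,2.5]$ for the line without outliers.

\paragraph{Overview of techniques.} For Theorem~\ref{thm:supplier}, we draw a graph with an odd number of vertices, and we place clients at its vertices and facilities on its edges. An economical cover would be a perfect matching. None exists, but if the graph is well connected then SoS cannot tell.

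The difficulty lies at the vertices of degree three. Consider a client at the origin with facilities at unit vectors $u_1,u_2,u_3$ that make angles of $120^\circ$. The next client on arm $i$ must be within distance $1$ of $u_i$ and should be far from the other two facilities. The natural position $2u_i$ is at distance $\sqrt7$ from both, which is the constant of Feder and Greene.

Our main idea is to split this client in two. For each $j\ne i$, we place a client one unit beyond $u_i$ on the line from $u_j$ through $u_i$. Its distance from $u_j$ is $1+\sqrt3$. The two new clients can also be served together by a facility at $(1+\sqrt3)u_i$, which is again exactly far enough from the origin. Each new client is too close to one wrong facility. However, exploiting this requires opening both wrong facilities, which covers the origin twice and so saves nothing.

To neutralize the edge-cover constraints, we shorten one step of each drawn edge to $\sqrt3$. A separated set then sees only small disconnected pieces of the instance.

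The SoS solution is the one of Grigoriev~\cite{Gri} and Schoenebeck~\cite{Sch} for parity equations. Passing from these equations to perfect matchings is also known~\cite{BGIP,Gri}, and Austrin and Risse~\cite{AR} used subdivisions to transfer such bounds to sparse graphs. For Colorful $k$-Center, a different SoS lower bound was given by Jia, Sheth and Svensson~\cite{JSS}.

Theorem~\ref{thm:line} has a short proof. It adapts the ``middle point or both ends'' gadget of~\cite{CLLW}, and it uses multiplicities so that only the possible centers can be discarded.

\paragraph{Organization of material.} Section~\ref{sec:framework} defines the relaxations. Section~\ref{sec:supplier} proves Theorem~\ref{thm:supplier}, and Section~\ref{sec:line}, which can be read independently, proves Theorem~\ref{thm:line}.

\section{The edge-cover relaxation and the SoS hierarchy}\label{sec:framework}

Fix an instance $(X,F,k,p)$ and a radius $r$. We write $y(A)\coloneqq\sum_{a\in A}y(a)$. The natural relaxation is
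\[
\mathcal P(r)\coloneqq\bigl\{(x,y)\in[0,1]^X\times[0,1]^F:\ y(F)\le k,\ \ x(X)\ge p,\ \ y(B_F(u,r))\ge x(u)\ \ \forall u\in X\bigr\}.
\]
For $C\subseteq X$, the integer hull of the problem restricted to $C$ is
\[
\mathcal Q_C(r)\coloneqq\operatorname{conv}\bigl\{(x,y)\in\{0,1\}^C\times\{0,1\}^F:\ y(F)\le k,\ \ y(B_F(c,r))\ge x(c)\ \ \forall c\in C\bigr\}.
\]

\begin{definition}[Edge-cover relaxation]
The polytope $\mathcal E(r)$ consists of all $(x,y)\in\mathcal P(r)$ such that $(x|_C,y)\in\mathcal Q_C(r)$ for every $r$-separated set $C\subseteq X$.
\end{definition}

Each cut added to $\mathcal P(r)$ in~\cite{ASW}, and each odd-set constraint of the Master LP of~\cite{LNW}, is valid for $\mathcal Q_C(r)$ for some $r$-separated $C$. Hence $\mathcal E(r)$ is at least as strong as both relaxations.

\begin{definition}[SoS rounds]
We say that $\mathcal E(r)$ \emph{survives $t$ rounds} if there is a linear functional $\pE$ on the multilinear polynomials in $(x,y)$ of degree at most $2t+1$ such that:
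\begin{enumerate}
\item $\pE[1]=1$, and
\item $\pE[\ell\cdot g^2]\ge0$ for every polynomial $g$ of degree at most $t$ and every affine function $\ell$ that is nonnegative on $\mathcal E(r)$, including $\ell=1$.
\end{enumerate}
Products are reduced using $x(u)^2=x(u)$ and $y(f)^2=y(f)$.
\end{definition}

The integrality gap after $t$ rounds is the supremum of $\mathtt{OPT}/r$ over all instances and radii $r>0$ for which $\mathcal E(r)$ survives $t$ rounds. Survival implies $\mathcal E(r)\ne\emptyset$, so the following lemma bounds the gap by $1+\sqrt3$. We recall its proof in our notation.

\begin{lemma}[\cite{ASW}]
If $\mathcal E(r)\neq\emptyset$, then there is a solution of radius at most $(1+\sqrt3)r$.
\end{lemma}
\begin{proof}
Let $(x,y)\in\mathcal E(r)$. Repeatedly pick a remaining client $c$ of largest $x$-value, and remove the set $X_c$ of remaining clients within distance $\sqrt3\,r$ of it. The picked clients form an $r$-separated set $C$, and $\sum_{c\in C}|X_c|x(c)\ge x(X)\ge p$. Some vertex of $\mathcal Q_C(r)$ gives this sum a value of at least $p$ as well. Its facilities cover at least $p$ clients with radius $(1+\sqrt3)r$.
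\end{proof}

\section{An integrality gap of \texorpdfstring{$1+\sqrt3$}{1+sqrt3} for Euclidean \texorpdfstring{$k$}{k}-Supplier}\label{sec:supplier}

In this section we prove Theorem~\ref{thm:supplier}. Throughout, $\alpha\coloneqq1+\sqrt3$, and ``separated'' means $1$-separated. Let $G=(V,E)$ be the grid graph on $V=\{0,\dots,m-1\}^d$, and let $\delta(U)$ be the set of edges leaving $U\subseteq V$. We associate a bit $z_e$ with each $e\in E$. An assignment $\sigma\in\{0,1\}^{\delta(v)}$ is \emph{odd} if it has an odd number of ones. The degree of a function on $\{0,1\}^E$ is the degree of its multilinear representation.

We use three ingredients. The first is the geometric construction.

\begin{theorem}\label{thm:construction}
For $d\ge2$ and odd $m\ge3$, there are sets $X,F\subset\R^d$ of total size $O(d^2m^d)$, a partition of $X$ into an odd number $N$ of \emph{sites}, and a partition of the sites into \emph{cells} indexed by $V$, with the following properties.
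\begin{enumerate}
\item For each $f\in F$, the set $B_X(f,1)$ is the union of two sites, which we call \emph{incident} to $f$. Each site has diameter at most $1$.
\item If the sites incident to $f$ lie in different cells, then they are two single clients at distance $\sqrt3$.
\item Every $S\subseteq F$ that covers $X$ with radius less than $\alpha$ has $|S|\ge N/2$.
\item There are functions $Y_f\colon\{0,1\}^E\to\{0,1\}$, $f\in F$, such that the following holds for each site $s$ of each cell $v$. The functions $Y_f$ with $f$ incident to $s$ depend only on $z|_{\delta(v)}$, and they sum to $1$ whenever $z|_{\delta(v)}$ is odd.
\end{enumerate}
\end{theorem}

As $|V|$ is odd, no $z$ is odd at every vertex. The second ingredient says that low-degree reasoning cannot detect this.

\begin{lemma}[after~\cite{Gri,Sch}]\label{lem:parity}
Let $w\coloneqq m^{d-1}/2$. There is a linear functional $L$ on the functions of degree at most $w$ on $\{0,1\}^E$, with $L[1]=1$, such that:
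\begin{enumerate}
\item $L[h^2]\ge0$ whenever $\deg h\le w/2$;
\item $L[h\psi]=0$ whenever $\deg h\le w-4d$ and, for some $v\in V$, the function $\psi$ depends only on $z|_{\delta(v)}$ and vanishes on the odd assignments.
\end{enumerate}
\end{lemma}

The third ingredient handles the cardinality constraint inside $\mathcal Q_C(1)$. It is a standard exchange argument for edge covers; compare~\cite[Theorem~4]{LNW}.

\begin{lemma}\label{lem:balance}
Let $C$ be a set of clients such that each facility is within distance $1$ of at most two of them. Let $\bar y\in\R^F$ be a convex combination of indicator vectors of sets that cover $C$ with radius $1$. If $\bar y(F)=k$ is an integer, then these sets can all be chosen to have size $k$.
\end{lemma}

Theorem~\ref{thm:construction} is proved in Sections~\ref{sec:geometry} and~\ref{sec:wall}, and the two lemmas in Section~\ref{sec:lemmas}. We first deduce the main result from them.

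\begin{proof}[Proof of Theorem~\ref{thm:supplier}]
Take two copies of the construction of Theorem~\ref{thm:construction}, at distance more than $\alpha$ from each other. In this proof, $X$ and $F$ denote the clients and facilities of both copies together. Set $k\coloneqq N$ and $p\coloneqq|X|$. Since $N$ is odd, property~(3) shows that a radius below $\alpha$ requires $(N+1)/2$ facilities in each copy, and hence more than $k$ in total. This proves the first claim.

Now let $4d(t+1)\le w$, which is the assumed bound on $t$. We use the same bits $z$ and the same functions $Y_f$ in both copies. For a polynomial $g(x,y)$, let $\hat g$ be the function of $z$ obtained by substituting $x(u)=1$ and $y(f)=Y_f$. The substitution respects the Boolean identities, and $\deg\hat g\le2d\cdot\deg g$. We may therefore define $\pE[g]\coloneqq L[\hat g]$ for $\deg g\le2t+1$. Clearly $\pE[1]=1$.

Fix $g$ of degree at most $t$, and put $\mu\coloneqq L[\hat g^2]$. For $v\in V$ and $\sigma\in\{0,1\}^{\delta(v)}$, let $\mathbf 1_\sigma$ be the indicator function of $z|_{\delta(v)}=\sigma$, and let
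\[
\mu_v(\sigma)\coloneqq L[\hat g^2\,\mathbf 1_\sigma]=L[(\hat g\,\mathbf 1_\sigma)^2].
\]
We have $\deg(\hat g\mathbf 1_\sigma)\le2d(t+1)\le w/2$ and $\deg\hat g^2\le4dt\le w-4d$. By Lemma~\ref{lem:parity}, the numbers $\mu_v(\sigma)$ are nonnegative and vanish unless $\sigma$ is odd. By linearity, they sum to $\mu$, and
\begin{equation}\label{eq:local}
\pE[g^2y(f)]=\sum_\sigma\mu_v(\sigma)\,Y_f(\sigma)\qquad\text{whenever $f$ is incident to a site of a cell with index $v$.}
\end{equation}
If $\mu=0$, then all these quantities vanish, and $\pE[\ell g^2]=0$ for every affine $\ell$. So assume $\mu>0$, and let $\bar y(f)\coloneqq\pE[g^2y(f)]/\mu$. Then $\pE[\ell g^2]=\mu\cdot\ell(\mathbf 1,\bar y)$, and it suffices to show that $(\mathbf 1,\bar y)\in\mathcal E(1)$.

By~\eqref{eq:local} and property~(4), we have $\bar y\in[0,1]^F$, and the facilities incident to any site have total $\bar y$-value $1$. There are $2N$ sites and each facility is incident to two of them, so $\bar y(F)=N=k$. Hence $(\mathbf 1,\bar y)\in\mathcal P(1)$.

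Let $C$ be a separated set. By properties~(1) and~(2), for each facility $f$ the set $B_C(f,1)$ has at most two elements and lies in a single cell. Assign $f$ to that cell. If $B_C(f,1)$ is empty, assign $f$ to the cell of either incident site. Now, independently for each cell, draw $\sigma$ with probability $\mu_v(\sigma)/\mu$, where $v$ is the index of the cell, and open the facilities $f$ assigned to the cell that have $Y_f(\sigma)=1$.

By~\eqref{eq:local}, each facility $f$ is opened with probability $\bar y(f)$. All facilities within distance $1$ of a client $c\in C$ are assigned to the cell of $c$, so property~(4) shows that $c$ is always covered with radius $1$. By Lemma~\ref{lem:balance}, $\bar y$ is therefore a convex combination of covers of $C$ of size $k$. This gives $(\mathbf 1,\bar y)\in\mathcal Q_C(1)$ and completes the proof.
\end{proof}

\subsection{From drawings to instances}\label{sec:geometry}

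We call a straight-line drawing of a graph in $\R^d$ \emph{spacious} if it satisfies the following conditions.
\begin{itemize}
\item Every vertex has degree $1$, $2$ or $3$.
\item Every segment has length at least $60$.
\item Segments without a common endpoint are at distance at least $5$.
\item Segments with a common endpoint make an angle of at least $120^\circ$. At a vertex of degree $3$, they are coplanar and all three angles equal $120^\circ$.
\end{itemize}
We turn a spacious drawing into clients, facilities and sites as follows.

\paragraph{The vertices.} Translate a given vertex to the origin, and let $u_i$ be the unit directions of its segments. We place a client at the origin, which forms a site by itself. On segment $i$ we place two facilities,
\[
a_i\coloneqq u_i\qquad\text{and}\qquad b_i\coloneqq\alpha u_i .
\]
Between them we place the site $X_i\coloneqq\{x_{ij}:j\ne i\}$, where
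\[
x_{ij}\coloneqq u_i+\frac{u_i-u_j}{\|u_i-u_j\|}.
\]
At a vertex of degree $1$ we use $X_1\coloneqq\{2u_1\}$ instead. Thus $X_i$ has two clients at a vertex of degree $3$, and one otherwise.

\paragraph{The segments.} On each segment we place a row of \emph{inner} clients, each of which is a site by itself. The first and the last are at distance $\alpha+1$ from the respective endpoints. The gaps between consecutive inner clients are
\[
2,\ \ \sqrt3,\ \ 2,\ \ \underbrace{\gamma,\dots,\gamma}_{q\text{ times}},\ \ 2,\qquad\text{where }\ \tfrac{11}6\le\gamma\le2 .
\]
We place a facility at the midpoint of every gap. The facility in the gap of length $\sqrt3$ is the \emph{link} of the segment.

For a segment of length $\lambda$, we need $q\gamma=R\coloneqq\lambda-10-3\sqrt3$. Any integer $q\in[R/2,6R/11]$ will do. Since $R\ge44$, this interval has length at least $2$, so \emph{we may choose the parity of the number of facilities on each segment freely}.

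Sites and facilities alternate along each segment. We call a facility incident to the two sites next to it. The \emph{site graph} has the sites as vertices and the facilities as edges, and it is a subdivision of the drawn graph. Its size is proportional to the total length of the drawing.

\begin{lemma}\label{lem:distances}
Every site has diameter at most $1$. Moreover, let $x$ be a client and $f$ a facility.
\begin{enumerate}
\item If $f$ is incident to the site of $x$, then $\|x-f\|\le1$.
\item Otherwise $\|x-f\|\ge\alpha$, with one exception: at a vertex of degree $3$, for $\{i,j,l\}=\{1,2,3\}$, we have $\|x_{ij}-a_l\|=\sqrt{4+\sqrt3}>1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each client of $X_i$ has the form $u_i+e$, where $e$ is a unit vector at an angle $\varphi\le30^\circ$ from $u_i$. Indeed, for $x_{ij}$ we have $\varphi=(180^\circ-\theta)/2$, where $\theta$ is the angle between $u_i$ and $u_j$. It follows that $X_i$ has diameter at most $1$, that its clients are within distance $1/2$ of their segment, and that their projections on $u_i$ lie in $[1,2]$.

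Such a client is at distance $1$ from $a_i$, and its squared distance from $b_i$ is
\[
\|e-\sqrt3\,u_i\|^2=4-2\sqrt3\cos\varphi\le1 .
\]
The other cases of~(1) are immediate. For~(2), we distinguish three cases.

\emph{Case 1: $x$ and $f$ belong to the same segment, where $x$ may be an endpoint.} For an endpoint, the nearest non-incident facility is $b_i$, at distance $\alpha$. For $x\in X_i$, each non-incident facility has projection at least $\alpha+2$ on $u_i$, and so is at distance at least $\alpha$. Now let $x$ be an inner client, and consider the nearest non-incident facility in either direction. If it is some $a_i$, its distance is $\alpha$. If it is some $b_i$, its distance is $3$. Otherwise its distance is one gap plus half of the next gap. The gap $\sqrt3$ lies between two gaps of length $2$, so this distance is at least
\[
\min\Bigl\{\sqrt3+1,\ \ 2+\tfrac{\sqrt3}2,\ \ \tfrac32\cdot\tfrac{11}6\Bigr\}=\alpha .
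\]

\emph{Case 2: $x$ and $f$ belong to different segments with a common endpoint other than $x$.} Put this endpoint at the origin. Let $x$ belong to segment $i$, and let $f=\tau u_l$ with $l\ne i$. Then $\tau=1$ or $\tau\ge\alpha$. The angle between the segments is obtuse, so $\|su_i-f\|\ge s$ for all $s\ge0$. If $x\notin X_i$, then either $x=su_i$ with $s\ge\alpha+1$, or $x$ is within distance $1/2$ of a point $su_i$ with $s\ge58$. In both cases we are done.

So let $x=x_{ij}$. We have $\langle x_{ij},u_j\rangle<0$. If there is a third direction $u_l$, then it is orthogonal to $u_i-u_j$, and $\langle x_{ij},u_l\rangle=-1/2$. Hence $\|x-f\|\ge\tau$ in either case, which settles $\tau\ge\alpha$. For $f=a_j$, the points $a_j,a_i,x_{ij}$ lie on a line in this order, and
\[
\|x_{ij}-a_j\|=1+\|u_i-u_j\|\ge1+\sqrt3 .
\]
The only remaining possibility is $f=a_l$ with $i,j,l$ distinct. Here $\|x_{ij}\|^2=2+\sqrt3$, and so $\|x_{ij}-a_l\|^2=4+\sqrt3$.

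\emph{Case 3: the two segments have no common endpoint.} Then $\|x-f\|\ge5-1/2>\alpha$.
\end{proof}

The next lemma shows that the exceptional pairs do not affect the basic counting bound.

\begin{lemma}\label{lem:counting}
If there are $N$ sites and $S\subseteq F$ covers all clients with radius less than $\alpha$, then $2|S|\ge N$.
\end{lemma}
\begin{proof}
Let the \emph{load} of a site be the number of facilities of $S$ incident to it. The loads sum to $2|S|$. By Lemma~\ref{lem:distances}, a site of load $0$ must be a pair $X_i=\{x_{ij},x_{il}\}$ at a vertex of degree $3$. The client $x_{ij}$ can then be covered only by $a_l$, and $x_{il}$ only by $a_j$. Thus $a_j,a_l\in S$. Consequently, the client at that vertex has load at least $2$, and the sites $X_j$ and $X_l$ have positive load. This maps the sites of load $0$ injectively to sites of load at least $2$, so the average load is at least $1$.
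\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}\label{sec:wall}

We replace the grid $G$ by a graph of maximum degree $3$, give it a spacious drawing, and apply the construction above.

\paragraph{The wall.} Let $\Lambda\coloneqq2d+1$, and let $e_1,\dots,e_d$ be the standard basis. For $v\in V$, the \emph{spine} of $v$ is the path through the points
\[
(v,i)\coloneqq\Lambda v+ie_1,\qquad i=0,\dots,2d .
\]
Each edge of $G$ is represented by a straight \emph{connector}.
\begin{itemize}
\item The connector of $\{v,v+e_1\}$ joins $(v,2d)$ to $(v+e_1,0)$.
\item For $j\ge2$, the connector of $\{v,v+e_j\}$ joins $(v,i)$ to $(v+e_j,i)$, where $i=2j-2+(v_j\bmod2)$.
\end{itemize}
Let $W$ be the graph formed by the spines and connectors. It has $\Lambda m^d$ vertices, which is an odd number, and total length $O(d^2m^d)$.

Connectors in directions $j\ge2$ meet a spine at distinct interior vertices. Hence every vertex of $W$ is a leaf, or has the two directions $\pm e_1$, or has the three directions $e_1,-e_1,e'$ with $e'\perp e_1$. In the interior of a connector in direction $j\ge2$, coordinate $j$ is the only one among $2,\dots,d$ that is not a multiple of $\Lambda$. It follows that edges of $W$ meet only at common endpoints.

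\paragraph{The triangles.} Let $W'$ be obtained from $W$ by replacing each vertex of degree $3$ with a triangle, whose corners each receive one of the three edges. The number of vertices stays odd. To draw a triangle, we use coordinates along $e_1$ and $e'$ centered at the old vertex, and we take the boundary of the convex heptagon with corners
\[
\tfrac14(\pm1,0),\qquad \tfrac14\bigl(0,\tfrac2{\sqrt3}\bigr),\qquad \tfrac14\bigl(\pm\tfrac12,\pm\tfrac{\sqrt3}2\bigr).
\]
The first three points are the corners of the triangle, and the three old edges are shortened to end there. All angles at these points are $120^\circ$. The other four points are bends with angles of $120^\circ$ or $150^\circ$, and we treat them as vertices of degree $2$ of the drawing.

Disjoint edges of $W$ are at distance at least $1$, because they are axis-parallel and have integer endpoints. Each heptagon lies within distance $0.3$ of its old vertex, and the drawings near all old vertices of degree $3$ are congruent. So all segment lengths, and all distances between disjoint segments, are bounded below by a positive constant independent of $d$ and $m$. After scaling by an absolute constant, the drawing is spacious.

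We apply the construction of Section~\ref{sec:geometry}, choosing the parities so that every edge of $W'$ becomes a path with an odd number of facilities. Each such path has an even number of interior sites, so the total number $N$ of sites is odd. There are $O(d^2m^d)$ points. Properties~(1) and~(3) follow from Lemmas~\ref{lem:distances} and~\ref{lem:counting}.

\paragraph{The cells.} Each connector is drawn as one segment, and so it has one link. Deleting the links of all connectors splits the site graph into one component for each spine. These components are the cells, and property~(2) holds by the definition of a link.

\paragraph{The local matchings.} Fix $v\in V$ and an odd assignment $\sigma\in\{0,1\}^{\delta(v)}$. We select edges in three steps.
\begin{enumerate}
\item Select the connectors of the edges $e\in\delta(v)$ with $\sigma_e=1$.
\item For $i=0,\dots,2d-1$ in turn, decide whether to select the spine edge from $(v,i)$ to $(v,i+1)$, so that $(v,i)$ meets an odd number of selected edges. The numbers of selected edges at the $2d+1$ spine vertices have an odd sum, since $\sigma$ is odd. Hence $(v,2d)$ also meets an odd number.
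\item At each triangle, one or three of the outgoing edges are now selected. If only one is, select the side of the triangle opposite to it.
\end{enumerate}
Every vertex of $W'$ that comes from the spine of $v$ now meets exactly one selected edge. Consider the edges of $W'$ that meet these vertices. On the path of a selected edge we open the first, third, fifth, \dots\ facility, and on the path of an unselected edge we open the second, fourth, \dots\ facility. The paths have an odd number of facilities, so it does not matter from which end we count. Each site of cell $v$ is then incident to exactly one open facility.

If $f$ lies on the connector of $e$, then whether $f$ is open depends only on $z_e$, in the same way for both ends of $e$. We set $Y_f\coloneqq z_e$ or $Y_f\coloneqq1-z_e$ accordingly. Any other facility $f$ lies inside a single cell $v$. We set $Y_f(z)\coloneqq1$ if $z|_{\delta(v)}$ is odd and the rule above opens $f$, and $Y_f(z)\coloneqq0$ otherwise. This gives property~(4) and proves Theorem~\ref{thm:construction}.\qed

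\medskip
The coordinates above involve square roots. To obtain rational ones, move each point by at most a small $\eta>0$. At radius $1+2\eta$ the incidences are unchanged, and a $(1+2\eta)$-separated set still cannot contain two clients of a site or both clients of a link. The proof of Theorem~\ref{thm:supplier} then gives a gap of at least $(\alpha-2\eta)/(1+2\eta)$.

\subsection{The proofs of Lemmas~\ref{lem:parity} and~\ref{lem:balance}}\label{sec:lemmas}

Both proofs follow known arguments, and we include them to keep the paper self-contained.

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
We first bound the balanced cuts of $G$. Join each ordered pair of vertices by the path that corrects the coordinates one at a time, in order. An edge lies on at most $m^{d-1}\cdot m^2/2$ of these paths. If $|V|/3\le|U|\le2|V|/3$, then at least $\frac49m^{2d}$ paths cross $\delta(U)$, so $|\delta(U)|\ge\frac89m^{d-1}>w$. Calling $U$ \emph{small} if $|U|<|V|/3$, we obtain
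\begin{equation}\label{eq:small}
|\delta(U)|\le w\ \text{ and }\ |U|\le2|V|/3\quad\Longrightarrow\quad U\text{ is small.}
\end{equation}
As $G$ is connected, every cut with at most $w$ edges, including the empty cut, is $\delta(U)$ for a unique small $U$.

The functions $\chi_A(z)\coloneqq\prod_{e\in A}(-1)^{z_e}$ with $|A|\le w$ form a basis of the functions of degree at most $w$, and $\chi_A\chi_B=\chi_{A\sd B}$. We define
\[
L[\chi_A]\coloneqq\begin{cases}(-1)^{|U|}&\text{if $A=\delta(U)$ with $U$ small,}\\0&\text{if $A$ is not a cut.}\end{cases}
\]
In particular, $L[1]=1$.

For~(1), call two sets $A,B$ of size at most $w/2$ equivalent if $A\sd B$ is a cut. This is an equivalence relation, since cuts are closed under symmetric difference. If $A$ and $B$ are not equivalent, then $L[\chi_A\chi_B]=0$. In each class $\mathcal K$, fix a member $A_0$, and for $A\in\mathcal K$ write $A\sd A_0=\delta(U_A)$ with $U_A$ small. For $A,B\in\mathcal K$ we have $A\sd B=\delta(U_A\sd U_B)$, and $U_A\sd U_B$ is small by~\eqref{eq:small}. Therefore $L[\chi_A\chi_B]=(-1)^{|U_A|}(-1)^{|U_B|}$. For $h=\sum_Ah_A\chi_A$ this yields
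\[
L[h^2]=\sum_{\mathcal K}\Bigl(\sum_{A\in\mathcal K}(-1)^{|U_A|}h_A\Bigr)^2\ge0 .
\]

For~(2), let $|A|\le w-2d$. If $A$ is not a cut, then neither is $A\sd\delta(v)$. If $A=\delta(U)$ with $U$ small, then $A\sd\delta(v)=\delta(U\sd\{v\})$, and $U\sd\{v\}$ is small by~\eqref{eq:small}. In both cases $L[\chi_A(1+\chi_{\delta(v)})]=0$. Since $\psi$ vanishes on the odd assignments, we have $h\psi=\frac12h\psi\cdot(1+\chi_{\delta(v)})$. As $\deg(h\psi)\le w-2d$, linearity gives $L[h\psi]=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Among the distributions over covers of $C$ with mean $\bar y$, choose one that minimizes the expected squared size. Suppose that not all sets in its support have size $k$. Then the support contains sets $S$ and $T$ with $|S|\ge|T|+2$.

For each $c\in C$ that is not covered by $S\cap T$, choose one facility of $S\setminus T$ and one of $T\setminus S$ that cover $c$, and join them by an edge. This gives a bipartite multigraph on $S\sd T$ of maximum degree at most $2$. Its components are paths and even cycles, so some component has a vertex set $P$ with $|P\cap S|=|P\cap T|+1$.

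Both $S\sd P$ and $T\sd P$ contain $S\cap T$ and one end of every edge, so both cover $C$. Their indicator vectors have the same sum as those of $S$ and $T$, and their sizes are $|S|-1$ and $|T|+1$. Moving a small, equal amount of probability from $S$ and $T$ to these two sets preserves the mean and lowers the expected squared size, a contradiction.
\end{proof}

\section{Hardness of Robust Matroid Center on the real line}\label{sec:line}

In this section we prove Theorem~\ref{thm:line}. We reduce from 3-Dimensional Matching, which is $\mathtt{NP}$-complete~\cite{Karp}. Its input consists of disjoint sets $U_1,U_2,U_3$ of equal size and triples $T_1,\dots,T_s\in U_1\times U_2\times U_3$. The question is whether some of the triples form a perfect matching, that is, contain each element exactly once. We may assume that every element $u$ lies in $\deg(u)\ge1$ triples.

\begin{proof}[Proof of Theorem~\ref{thm:line}]
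We may assume $\varepsilon<1$. Fix an integer $h>2/\varepsilon$, and let $K\coloneqq(3s)^h$. For each triple $T_i$ we create three \emph{light} points
\[
b_i\coloneqq10i-2,\qquad a_i\coloneqq10i,\qquad c_i\coloneqq10i+2,
\]
and $K$ \emph{heavy} points at each of the locations $10i-1$ and $10i+1$. We set $p\coloneqq2sK$, so that $|X|-p=3s$. The partition matroid has the following classes.
\begin{itemize}
\item For $u\in U_1$, the class $\{a_i:u\in T_i\}$ has capacity $\deg(u)-1$.
\item For $u\in U_2$, the class $\{b_i:u\in T_i\}$ has capacity $1$.
\item For $u\in U_3$, the class $\{c_i:u\in T_i\}$ has capacity $1$.
\item The class of all heavy points has capacity $0$.
\end{itemize}

Suppose that there is a perfect matching. Open $b_i$ and $c_i$ for its triples, and open $a_i$ for all other triples. This set is independent and covers all $p$ heavy points with radius $1$.

Conversely, suppose that an independent set $S$ leaves fewer than $K$ points uncovered with some radius below $3$. Then it covers every heavy location. The location $10i-1$ can be covered only by $a_i$ or $b_i$, and the location $10i+1$ only by $a_i$ or $c_i$. For each $u\in U_1$, the capacity constraint gives a triple $T_i\ni u$ with $a_i\notin S$, and hence with $b_i,c_i\in S$. The capacities for $U_2$ and $U_3$ show that these $|U_1|$ triples are pairwise disjoint, so they form a perfect matching.

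Finally, $|X|=3s+2sK\le(3s)^{h+1}$. So the reduction is polynomial, and
\[
|X|^{1-\varepsilon}(|X|-p)\le(3s)^{(h+1)(1-\varepsilon)+1}<(3s)^h=K .
\]
An algorithm with a factor below $3$ that leaves at most this many points uncovered would therefore decide 3-Dimensional Matching.
\end{proof}

\end{document}
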